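\documentclass[12pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Span}{\operatorname{span}}

\title{A Certificate Proof of the Complexity Lower Bound\\ for Solving $Ax=b$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that randomized algorithms need $\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products to solve a linear system with condition number $\kappa$ to relative residual $\varepsilon$. The bound is due to Derezi\'nski, Epperly and Meyer. We prove it in the form given by Shamir, where the spectrum is known, the oracle also reveals the coordinates of each query in the eigenbasis, and the dimension is quadratic in the number of queries. The proof follows a single vector which certifies that the residual is large, and corrects it slightly after each query. It needs no approximation theory, no simulation by block Krylov methods, and no concentration of measure.
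\end{abstract}

\section{Introduction}

Suppose we want a vector $x$ with
\[
\norm{Ax-b}\le\varepsilon\norm{b},
\]
where $A$ has condition number at most $\kappa$ and is accessible only through matrix-vector products. Running conjugate gradients on the normal equations achieves this with $O(\kappa\log(1/\varepsilon))$ products. That deterministic algorithms cannot do better is classical \cite{NY83,Nes18}. Derezi\'nski, Epperly and Meyer \cite{DEM26}, building on Chewi et al.\ \cite{Chewi24}, showed that randomized algorithms cannot either. Shamir \cite{Sha26} then found a much shorter proof, which also covers a stronger oracle. It is the simplest one we know of, and it has since been extended to complex normal matrices \cite{Chen26}.

Shamir's proof has three parts. A hard spectrum and its multiplicities are obtained from the extremal property of Chebyshev polynomials and a duality theorem for best uniform approximation. The algorithm is then coupled with independent Gaussian vectors, so that its queries lie in their block Krylov space. Finally, the distance from $b$ to the image of this space is bounded by chi-square concentration and a union bound over the eigenspaces.

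The purpose of this note is to show that these three parts can be dispensed with. If a vector $y$ is orthogonal to $Ax$ and satisfies $\inner{y,b}=1$, then $\norm{Ax-b}\ge1/\norm{y}$, so a short such $y$ certifies that $x$ is a poor solution. For a certain tridiagonal matrix, a geometric sequence is a certificate against every $T$-step Krylov method. A general algorithm may leave the Krylov space, but after a random rotation it can only do so in a uniformly random direction. We repair the certificate each time this happens, which multiplies its expected squared norm by at most $1+1/T$. Thus $T$ queries cost a factor of at most $e$, and Markov's inequality finishes the proof.

Several ingredients are borrowed. Rotating a matrix with repeated eigenvalues at random comes from \cite{Chewi24,DEM26,Sha26}. From \cite{Sha26} we also take the subspaces $\Lcal_t$ below, and the idea of removing the random directions separately in each eigenspace. Lemma~\ref{lem:fresh} is a standard property of Haar measure (cf.\ \cite{Lu21,DEM26,Sha26}), which we prove for completeness. Tridiagonal hard instances are familiar from \cite{Nes18}; ours, with its geometric near-null vector, is known in physics as the Su--Schrieffer--Heeger chain \cite{SSH79}. In optimization, \cite[Appendix~C.4]{Saddle26} handles randomized algorithms using many copies of a quadratic chain, rotated layer by layer, and \cite{Zhang26} uses a fixed dual vector nearly orthogonal to the Krylov directions. What we have not seen elsewhere is the query-by-query repair of a certificate (Lemma~\ref{lem:repair}), which lets us use $O(T)$ copies of the chain without computing any of its eigenvalues.

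\section{Setup and Main Result}

We use the model of \cite{Sha26}. The algorithm is given $b\in\reals^n$, makes queries $x_1,\ldots,x_T$, and is told $(Ax_t,A^\top x_t)$ after query $t$. Each query may be any measurable function of $b$, the earlier answers and the algorithm's random seed. The output is the last query $x_T$; any other output can be accommodated by one more query.

Our hard matrices are symmetric, of the form $A=UDU^\top$ with $D$ diagonal and $U$ orthogonal. We let the algorithm know $D$ from the start, and we answer its queries with the stronger oracle
\begin{equation}\label{eq:oracle}
x\mapsto\left(Ax,\,U^\top x\right).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa\ge3$, $0<\varepsilon\le1/17$, $T\ge1$ and $n\ge20T^2$. There is a diagonal $n\times n$ matrix $D$ with spectrum in $[-\kappa,-1]\cup[1,\kappa]$ for which the following holds. If a (possibly randomized) algorithm knows $D$, makes $T$ queries to the oracle \eqref{eq:oracle}, and satisfies
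\[
\Prob_{\mathrm{Alg}}\left(\norm{Ax_T-b}\le\varepsilon\norm b\right)\ge\frac23
\]
for every $b\in\reals^n$ and every orthogonal $U$, where $A=UDU^\top$, then
\[
T~\ge~\frac{\kappa}{3}\log(1/\varepsilon).
\]
\end{theorem}

These matrices have condition number at most $\kappa$ and satisfy $A^\top=A$, so the bound applies in particular to the usual oracle and to the class of all matrices with condition number at most $\kappa$.

\textbf{Consequence for quadratic optimization.} As explained in \cite{Sha26}, the theorem carries over to first-order methods. The function $f(x)=\frac12\norm{Ax-b}^2$ has minimum $0$ and a Hessian with condition number at most $K=\kappa^2$, and its value and gradient at a point cost two products with $A$. Since $f(x)\le\delta f(0)$ means $\norm{Ax-b}\le\sqrt\delta\norm b$, a randomized method needs $\Omega(\sqrt K\log(1/\delta))$ evaluations to reach this accuracy.

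\section{Proof of Theorem~\ref{thm:main}}

We will fix $D$ and a unit vector $g$, draw $U$ from the Haar measure on the orthogonal group, and take
\begin{equation}\label{eq:instance}
A=UDU^\top,\qquad b=Ug.
\end{equation}
We work in the eigenbasis. With $v_t:=U^\top x_t$, the final error is $\norm{Ax_T-b}=\norm{g-Dv_T}$, so we are looking for a short vector that is orthogonal to $Dv_T$ and has inner product $1$ with $g$. Step~1 gives an initial certificate, Step~2 shows how to repair it after one query, and Step~3 iterates. Throughout,
\[
\gamma:=\frac{\kappa+1}{\kappa-1}.
\]

\subsection{Step 1: An Explicit Certificate Against Krylov Methods}

\begin{lemma}\label{lem:chain}
Let $d,m\ge1$ and $n\ge2dm$ be integers. There are a diagonal $n\times n$ matrix $D$, a unit vector $g$ and a vector $y$ such that every eigenvalue of $D$ lies in $[-\kappa,-1]\cup[1,\kappa]$ and has multiplicity at least $m$, and
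\[
\inner{y,g}=1,\qquad \inner{y,D^jg}=0\quad(1\le j\le d),\qquad \norm y^2\le2\gamma^d.
\]
\end{lemma}

\begin{proof}
Let $J$ be the symmetric tridiagonal $2d\times2d$ matrix with zero diagonal and off-diagonal entries $\alpha,\beta,\alpha,\ldots,\beta,\alpha$, where $\alpha=\frac{\kappa+1}2$ and $\beta=\frac{\kappa-1}2$. The $\alpha$ entries form $\alpha$ times a permutation matrix, and the $\beta$ entries form a matrix of norm at most $\beta$. Hence the singular values of $J$ lie in $[\alpha-\beta,\alpha+\beta]=[1,\kappa]$. Put
\[
w:=\left(1,\,0,\,-\gamma,\,0,\,\gamma^2,\,0,\,\ldots,\,(-\gamma)^{d-1},\,0\right)\in\reals^{2d},
\]
and let $u$ be $w$ with its last $d$ coordinates set to zero. Since $\alpha-\beta\gamma=0$, only the last coordinate of $Jw$ is nonzero. As $J$ is tridiagonal, $J^jw$ is supported on the last $j$ coordinates, and so
\[
\inner{w,J^ju}=\inner{J^jw,u}=0\qquad(1\le j\le d).
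\]
The $\lfloor d/2\rfloor$ nonzero entries of $w-u$ are $(-\gamma)^{\lfloor d/2\rfloor}$ times the last $\lfloor d/2\rfloor$ nonzero entries of $u$, so $\norm w^2\le(1+\gamma^d)\norm u^2\le2\gamma^d\norm u^2$. Also $\inner{w,u}=\norm u^2$. Thus $g=u/\norm u$ and $y=w/\norm u$ satisfy the three required relations with $J$ in place of $D$.

Now take the direct sum of $m$ copies of $J$, and enlarge it to size $n$ by repeating an eigenvalue of $J$ along the diagonal. Pad $g$ and $y$ with zeros, and write everything in an orthonormal eigenbasis.
\end{proof}

\subsection{Step 2: Repairing the Certificate After a Query}

Run a deterministic algorithm on the instance \eqref{eq:instance}. Let $\Fcal_t$ be the history consisting of $b$ and the first $t$ answers. It determines the subspace
\[
\Lcal_t:=\Span\{g,v_1,Dv_1,\ldots,v_t,Dv_t\}.
\]
Let $\xi_t$ be the orthogonal projection of $v_t$ onto $\Lcal_{t-1}^\perp$. This is the new part of query $t$, and the next lemma says that the algorithm has no control over its direction. Below, spheres are centered at the origin and may have radius zero.

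\begin{lemma}\label{lem:fresh}
Given $\Fcal_{t-1}$, the vector $\xi_t$ is uniformly distributed on a sphere in $\Lcal_{t-1}^\perp$.
\end{lemma}

\begin{proof}
Let $G_\Lcal$ be the group of orthogonal matrices that fix a subspace $\Lcal$ pointwise. Call a random matrix $V$ \emph{uniform outside $\Lcal$} if $V=V_0R$, with $V_0$ a fixed orthogonal matrix and $R$ Haar distributed on $G_\Lcal$. By invariance of Haar measure, this law depends only on $V_0|_\Lcal$. For such a $V$ and a fixed vector $z$, we have the following.
\begin{itemize}
\item \emph{Given $Vz$, the matrix $V$ is uniform outside $\Lcal'=\Lcal+\Span\{z\}$.} Indeed, if $R'$ is an independent Haar element of $G_{\Lcal'}\subseteq G_\Lcal$, then $(Vz,V)$ has the same law as $(VR'z,VR')=(Vz,VR')$. Given $V$, the matrix $VR'$ is uniform outside $\Lcal'$, with a law that depends only on $Vz$.
\item \emph{Given $V^\top z$, the matrix $V$ is uniform outside $\Lcal+\Span\{V^\top z\}$.} Indeed, $V^\top=V_0^\top(V_0R^\top V_0^\top)$ is uniform outside $V_0\Lcal$. Apply the previous item to $V^\top$ and transpose back.
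\end{itemize}
Initially $U$ is uniform outside $\{0\}$. The algorithm observes $Ug$, then $U^\top x_1=v_1$, then $U(Dv_1)=Ax_1$, and so on, and each vector being multiplied is determined by the earlier observations. Hence, given $\Fcal_{t-1}$, we can write $U=V_0R$ with $R$ Haar distributed on $G_{\Lcal_{t-1}}$. Then $v_t=R^\top(V_0^\top x_t)$ is obtained from a fixed vector by applying a uniformly random orthogonal map to its component in $\Lcal_{t-1}^\perp$.
\end{proof}

The following lemma is the heart of the proof. It makes a certificate orthogonal to everything that $D$ can generate from a random direction, without changing its action on anything generated from the old directions.

\begin{lemma}\label{lem:repair}
Fix a subspace $\Lcal$, a vector $y$, and a diagonal matrix $D$ whose eigenvalues all have multiplicity at least $\dim\Lcal+T+3$. Let $\xi$ be uniform on a sphere in $\Lcal^\perp$. Then there is a vector $y'$, determined by $\xi$, such that
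\begin{enumerate}
\item Almost surely, $\inner{y',D^j\xi}=0$ and $\inner{y',D^jz}=\inner{y,D^jz}$ for all $j\ge0$ and $z\in\Lcal$.
\item $\E\norm{y'}^2\le(1+1/T)\norm y^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the sphere has radius zero, take $y'=y$. Otherwise, let $\Ecal_s$ be the eigenspaces of $D$, with eigenvalues $\lambda_s$, and write $y=\sum_sy_s$ with $y_s\in\Ecal_s$. Let $\Hcal_s$ consist of the vectors in $\Ecal_s$ that are orthogonal to both $\Lcal$ and $y_s$, so that $\dim\Hcal_s\ge T+2$. Let $h_s$ be the orthogonal projection of $\xi$ onto $\Hcal_s$, which is almost surely nonzero. Define
\[
y':=\sum_sy_s',\qquad y_s':=y_s-\frac{\inner{y_s,\xi}}{\norm{h_s}^2}\,h_s~\in~\Ecal_s.
\]
We have $\inner{y_s',\xi}=0$ because $\inner{h_s,\xi}=\norm{h_s}^2$, and $\inner{y_s',z}=\inner{y_s,z}$ for $z\in\Lcal$ because $h_s\perp\Lcal$. Multiplying these identities by $\lambda_s^j$ and summing over $s$ gives the first claim.

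For the second claim, $h_s\perp y_s$ implies
\[
\norm{y'}^2=\norm y^2+\sum_s\frac{\inner{y_s,\xi}^2}{\norm{h_s}^2}.
\]
This depends only on the direction of $\xi$, so we may compute its mean with $\xi$ a standard Gaussian vector in $\Lcal^\perp$. Then $\inner{y_s,\xi}=\inner{y_s,\xi-h_s}$ is independent of $h_s$ and has second moment at most $\norm{y_s}^2$. Moreover, $\norm{h_s}^2$ is chi-square with $k=\dim\Hcal_s$ degrees of freedom, so
\[
\E\frac1{\norm{h_s}^2}=\frac{\Gamma(k/2-1)}{2\,\Gamma(k/2)}=\frac1{k-2}\le\frac1T.
\]
The sum therefore has mean at most $\sum_s\norm{y_s}^2/T=\norm y^2/T$.
\end{proof}

\subsection{Step 3: Iterating the Repair and Proving Theorem~\ref{thm:main}}

Take $D$, $g$ and $y_0:=y$ from Lemma~\ref{lem:chain}, with $d=T+1$ and $m=3T+2$. This is possible since $2dm\le20T^2\le n$. Consider first a deterministic algorithm, run on the instance \eqref{eq:instance}.

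For $t=1,\ldots,T$, condition on $\Fcal_{t-1}$, and let $y_t$ be the vector that Lemma~\ref{lem:repair} produces from $\Lcal_{t-1}$, $y_{t-1}$ and $\xi_t$. Inductively, $y_t$ is determined by $\Fcal_t$. The hypotheses of the lemma hold by Lemma~\ref{lem:fresh} and because $\dim\Lcal_{t-1}\le2T-1$. We claim that almost surely, for $0\le t\le T$,
\begin{equation}\label{eq:invariant}
\inner{y_t,g}=1\qquad\text{and}\qquad y_t\perp D^j\Lcal_t\quad(1\le j\le d-t).
\end{equation}
For $t=0$ this is Lemma~\ref{lem:chain}. Suppose it holds for $t-1$. Since $g\in\Lcal_{t-1}$ and $v_t\in\Lcal_{t-1}+\xi_t$, the first part of Lemma~\ref{lem:repair} shows that $\inner{y_t,g}=1$, and that $y_t$ is orthogonal to $D^j\Lcal_{t-1}$ and to $D^jv_t$ for $1\le j\le d-t+1$. As $\Lcal_t=\Lcal_{t-1}+\Span\{v_t,Dv_t\}$, this proves \eqref{eq:invariant}.

At $t=T$, \eqref{eq:invariant} gives $y_T\perp Dv_T$, and therefore
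\[
1=\inner{y_T,\,g-Dv_T}\le\norm{y_T}\,\norm{Ax_T-b}.
\]
Since $\norm b=1$, Markov's inequality and the second part of Lemma~\ref{lem:repair} yield
\begin{equation}\label{eq:final}
\Prob\left(\norm{Ax_T-b}\le\varepsilon\norm b\right)~\le~\varepsilon^2\,\E\norm{y_T}^2~\le~\varepsilon^2\left(1+\frac1T\right)^T\norm{y_0}^2~\le~2e\,\varepsilon^2\gamma^{T+1}.
\end{equation}
The same bound holds for a randomized algorithm, by conditioning on its seed, which is independent of $U$.

For an algorithm as in the theorem, the left side of \eqref{eq:final} is at least $2/3$. Using $\gamma\le2$ and $\varepsilon\le1/17<1/(6e)$, we get $\gamma^T\ge1/(6e\varepsilon^2)\ge1/\varepsilon$. Finally, $\log\gamma\le2/(\kappa-1)\le3/\kappa$, so $T\ge\frac\kappa3\log(1/\varepsilon)$. \qed

\end{document}
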